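# How Much Concordance Can a Risk Score Lose? Power Laws for Survival Models Without an Optimal Risk Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

When a survival model admits an optimal risk ordering, one risk score is as concordant as the best rule that decides each pair of patients separately (Nowak-Vila, Elgui and Robin, 2023). We ask how much of this identity survives when there is no such ordering. Suppose that the pairwise rule has advantage $\delta$ over chance, and that the $\chi^2$-dependence between covariates and event time is at most $I\ge\delta$. We prove that some score has advantage at least $\delta^{4/3}I^{-1/3}/41$. We construct models that match this bound up to a constant for every fixed $I$, and match its exponent up to $I=1/\delta$. With no bound on the dependence, an advantage of $\delta^2$ is always available, while a model built from the subspaces of $\mathbb F_2^n$ holds every score to $\delta^{7/4-o(1)}$. In these models, ranking a cohort jointly has an advantage polynomially larger than that of any fixed score.

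## 1 INTRODUCTION

Survival models are usually judged by the concordance index (C-index), the probability that a risk score puts two patients in the order of their event times. A score ranks all patients on one line. The relation "is more likely than not to outlive" need not fit on a line, because it can contain cycles.

Nowak-Vila et al. (2023) classify survival models by this distinction. Their family C consists of the models in which one score respects every pairwise preference. There, their Proposition 3.4 gives the optimal C-index as

$$C^\star=\bar C,\qquad \bar C:=\mathbb E\max\{p,1-p\},\qquad p=\mathbb P\{T>T'\mid X,X'\}.\tag{1}$$

For the remaining models, family D, they discuss two procedures. One fits a score by smoothing the C-index. The other learns $p$ and ranks each cohort by solving a minimum weight feedback arc set (MWFAS) problem. They give no counterpart of (1) for this family.

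In every model, $\bar C$ is the concordance of the best pairwise rule, so $C^\star\le\bar C$. This paper studies how small $C^\star-\frac12$ can be when $\bar C-\frac12$ is given. The contributions are as follows.

- We prove a lower bound on $C^\star$ in terms of $\bar C$ and the $\chi^2$-dependence, valid in every model (Theorem 3.2).
- We show that it is sharp (Theorems 4.3 and 4.5). Under bounded dependence the exact exponent is $4/3$, even if all conditional densities are within one percent of each other.
- Without restriction, we show that the exponent is at least $7/4$ and at most $2$ (Theorem 4.5). Its exact value remains open.
- We deduce that the two procedures for family D can attain advantages of different orders, even with the model known (Section 5).

**Related Work**

Clémençon et al. (2008) distinguish pairwise rules from scoring rules. Cohen et al. (1999) and Ailon and Mohri (2010) turn learned preferences into rankings of a given list. Sonabend et al. (2022) and Sierra et al. (2025) show that the C-index depends on how survival curves are reduced to scores. Our examples limit all such reductions at once.

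For arbitrary preferences no bound of our kind holds. In a random tournament on $N$ vertices the pairwise rule is perfect, while the best ordering has advantage of order $N^{-1/2}$ (Spencer, 1971; Fernandez de la Vega, 1983). Preferences between independent random variables, or dice, are more constrained (Steinhaus and Trybuła, 1959; Usiskin, 1964). Cornacchia and Hązła (2020) show that random balanced dice do not form a quasirandom tournament, and Sah and Sawhney (2023) describe the limit through the spectrum of a sign kernel. These two works are the closest in spirit, but they concern particular distributions of dice. We know of no earlier treatment of the extremal problem studied here.

Several tools are borrowed. Proposition 3.1 is the sampling argument of Cover and Hart (1967). The comparison of orderings with cuts is in the manner of Charikar et al. (2007). The kernel in Section 4.3 is an idempotent of the bilinear forms scheme of Delsarte (1978). Its normalizing cost, a sum of square roots over rectangles, resembles the cost used for depth-two circuits by Alman et al. (2023). Proposition 5.1 is a weighted, sampled form of Spencer's bound.

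## 2 SETTING AND BACKGROUND

### 2.1 Survival Models

A model is the law of a pair $(X,T)$, with covariates $X\in\mathbb R^d$ and an event time $T\ge0$. The time has conditional density $\mu(t|x)$ and marginal density $\mu(t)$. We write $(X',T')$ for an independent copy. Dependence is measured by

$$\chi^2=\mathbb E\int\frac{\mu(t|X)^2}{\mu(t)}\,dt-1\in[0,\infty].$$

All results concern population quantities. They also apply under independent censoring whenever inverse probability weighting recovers the C-index.

### 2.2 Scores and Pairwise Rules

The *margin* $w(x,x')=2\,\mathbb P\{T>T'\mid x,x'\}-1$ is antisymmetric. Counting ties in the score as one half, the *advantage* of a measurable score $f$ is

$$\tau(f)=2C(f)-1=\mathbb E\big[w(X,X')\operatorname{sgn}(f(X')-f(X))\big].$$

Set

$$\tau^\star=\sup_f\tau(f)=2C^\star-1,\qquad \bar\tau=\mathbb E|w(X,X')|=2\bar C-1.$$

If $X$ has no atoms, counting ties as errors gives the same $C^\star$. Indeed, one can round $f$ and break its ties by a bounded injective function or by its negative. By (1), every model with $\tau^\star<\bar\tau$ lies in family D.

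**Definition 2.1 (Guaranteed advantage).** For $\delta>0$ and $I\in(0,\infty]$, let

$$\Phi(\delta,I)=\inf\{\tau^\star:\ \bar\tau\ge\delta,\ \chi^2\le I\},$$

where the infimum is over all models.

## 3 WHAT A RISK SCORE ALWAYS RETAINS

A first bound uses only the independence of the patients.

**Proposition 3.1.** *Every model satisfies $\tau^\star\ge\bar\tau^2$.*

Finite dependence gives a better exponent.

**Theorem 3.2.** *Every model with $\chi^2<\infty$ satisfies*

$$\bar\tau\le12\,\tau^\star+8\,(\tau^\star)^{3/4}(\chi^2)^{1/4}.$$

*In particular, $\Phi(\delta,I)\ge\frac1{41}\,\delta^{4/3}I^{-1/3}$ whenever $\delta\le I<\infty$.*

The proof bounds the singular values of a reweighted margin in two ways. Each is $O(\tau^\star)$, and those beyond the first $2K$ sum to $O(\chi^2/K)$. All proofs are in the Supplementary Materials.

## 4 MODELS IN WHICH LITTLE IS RETAINED

### 4.1 Two Tools

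The first tool builds a model with a prescribed margin. For $k=1,\dots,K$, take measurable functions $\rho_k(x)\ge0$ and $z_k(x)\in\mathbb C$ with $\sum_k\rho_k(x)=1$ and $|z_k(x)|\le\rho_k(x)$. Give index $k$ two time windows, placed symmetrically about $K$:

$$\mu(t|x)=\begin{cases}\frac12\big[\rho_k(x)+\operatorname{Re}(z_k(x)e^{-2\pi it})\big],&t\in[K+k-1,\,K+k),\\[3pt]\frac12\big[\rho_k(x)-\operatorname{Re}(z_k(x)e^{-2\pi it})\big],&t\in[K-k,\,K-k+1).\end{cases}\tag{2}$$

**Lemma 4.1.** *Equation (2) defines a model with*

$$w(x,x')=\frac1{4\pi}\sum_k\operatorname{Im}\big(z_k(x)\overline{z_k(x')}\big).$$

*If $\mathbb Ez_k=0$ and $\mathbb E\rho_k>0$ for all $k$, then $1+\chi^2=\sum_k\mathbb E[\rho_k^2+\frac12|z_k|^2]/\mathbb E\rho_k$.*

The second tool controls all scores simultaneously. For real functions $g,h$, define

$$\|w\|_{(p)}=\sup\big\{\mathbb E[w(X,X')g(X)h(X')]:\ \mathbb E|g(X)|^p\le1,\ \mathbb E|h(X)|^p\le1\big\}.$$

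**Lemma 4.2.** *If $\|w\|_{(2)}\le\kappa$ and $\|w\|_{(4/3)}\le B\kappa$ with $B\ge1$, then $\tau^\star\le(2\log_2B+4)\,\kappa$.*

The covariates below have discrete and circular coordinates. They can be generated from a single uniform covariate on $[0,1]$, which changes neither these norms, nor $\bar\tau$, nor $\chi^2$. The examples may therefore be taken to have a joint density with $d=1$.

### 4.2 Bounded Dependence: The Exponent Is 4/3

**Random phase model.** Fix integers $m\ge L\ge1$ and $\theta\in(0,1]$. Let $X=(\ell_j,\zeta_j)_{j\le m}$ have independent coordinates, with $\ell_j$ uniform on $\{1,\dots,L\}$ and $\zeta_j$ uniform on the unit circle. Use (2) with the $K=mL$ indices $(j,l)$ and

$$\rho_{j,l}=\frac{1\{\ell_j=l\}}m,\qquad z_{j,l}=\theta\,\zeta_j\,\rho_{j,l}.$$

**Theorem 4.3.** *There is an absolute constant $c$ such that, for $0<I<\infty$ and $0<\delta\le10^{-3}\min\{I,I^{-2}\}$,*

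$$\frac1{41}\,\frac{\delta^{4/3}}{I^{1/3}}\ \le\ \Phi(\delta,I)\ \le\ c\log(2+I)\,\frac{\delta^{4/3}}{I^{1/3}}.$$

The loss does not require patients with very different survival curves.

**Corollary 4.4.** *Fix $\Gamma>1$. Among models with $\bar\tau\ge\delta$ and $\mu(t|x)\le\Gamma\mu(t|x')$ for all $t,x,x'$, the infimum of $\tau^\star$ is $\Theta_\Gamma(\delta^{4/3})$ as $\delta\to0$.*

### 4.3 Strong Dependence: The Exponent Reaches 7/4

The random phase model stops at $I\asymp\delta^{-1/2}$, where it gives the exponent $3/2$. Beyond that point, two patients rarely share a window. To go further, we make the contributions of different windows cancel.

**Subspace model.** Fix integers $0\le r\le n$. Let $G$ be the additive group of $n\times n$ matrices over $\mathbb F_2$. For a subspace $V\subseteq\mathbb F_2^n$ of dimension $j\ge r$, let $G_V$ be the subgroup of the $2^{jn}$ matrices whose columns lie in $V$. Put

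$$c_V=(-1)^{j-r}\,2^{\binom{j-r}2}\binom jr_{\!2}\,2^{-jn},\qquad\lambda=\sum_{\dim V\ge r}\sqrt{|c_V|},$$

where $\binom jr_2$ is the number of $r$-dimensional subspaces of $\mathbb F_2^j$.

Let $X=(Y,\zeta)$, with $Y$ uniform on $G$ and $\zeta$ independent and uniform on the unit circle. Use (2) with one index for each $V$ and each coset $A$ of $G_V$:

$$\rho_{V,A}=\frac{\sqrt{|c_V|}}\lambda\,1\{Y\in A\},\qquad z_{V,A}=\zeta^{\operatorname{sgn}c_V}\rho_{V,A}.$$

When $Y-Y'$ is invertible, only $V=\mathbb F_2^n$ contributes to the margin. This happens for more than a quarter of all pairs. The other subspaces leave these pairs untouched, but cancel almost everything a score could gain from them.

**Theorem 4.5.** *As $\delta\to0$:*

1. *for each fixed $\beta\in(-1,1]$, we have $\Phi(\delta,\delta^{-\beta})=\delta^{(4+\beta)/3+o(1)}$;*
2. *$\delta^2\le\Phi(\delta,\infty)\le\delta^{7/4}\exp\big(O(\sqrt{\log(1/\delta)})\big)$.*

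Thus (1) has no extension to all models of the form $\tau^\star\ge c\,\bar\tau^{\alpha}$ with $c>0$ and $\alpha<7/4$. We do not know whether it has one with some $\alpha<2$.

## 5 RANKING A COHORT

Suppose that MWFAS is solved exactly, with the true pairwise probabilities, on $N\ge2$ independent patients. It sees their covariates only. Its expected fraction of concordant pairs is $(1+\tau_N)/2$, where

$$\tau_N=\mathbb E\max_\sigma\frac1{N(N-1)}\sum_{i\ne j}w(X_i,X_j)\operatorname{sgn}(\sigma(j)-\sigma(i))$$

and $\sigma$ ranges over permutations. We have $\tau^\star\le\tau_N\le\bar\tau$, so the three coincide in family C.

**Proposition 5.1.** *Every model satisfies $\tau_N\ge\bar\tau/(5\sqrt N)$.*

In the models of Corollary 4.4, it follows that $\tau_N/\tau^\star\to\infty$ whenever $N=o(\delta^{-2/3})$. In those of Theorem 4.5(2), the same holds for $N\le\delta^{-3/2+\eta}$, for any fixed $\eta>0$. No fixed score, however trained, then comes within a constant factor of the advantage of MWFAS. These separations are multiplicative and occur at weak signal: both C-indices tend to $1/2$.

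## References

- Ailon, N. and Mohri, M. (2010). Preference-based learning to rank. *Machine Learning* 80.
- Alman, J., Guan, Y. and Padaki, A. (2023). Smaller low-depth circuits for Kronecker powers. *SODA*.
- Charikar, M., Makarychev, K. and Makarychev, Y. (2007). On the advantage over random for maximum acyclic subgraph. *FOCS*.
- Clémençon, S., Lugosi, G. and Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. *Ann. Statist.* 36.
- Cohen, W., Schapire, R. and Singer, Y. (1999). Learning to order things. *J. Artif. Intell. Res.* 10.
- Cornacchia, E. and Hązła, J. (2020). Intransitive dice tournament is not quasirandom. arXiv:2011.10067.
- Cover, T. and Hart, P. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13.
- Delsarte, P. (1978). Bilinear forms over a finite field, with applications to coding theory. *J. Combin. Theory A* 25.
- Fernandez de la Vega, W. (1983). On the maximum cardinality of a consistent set of arcs in a random tournament. *J. Combin. Theory B* 35.
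- Nowak-Vila, A., Elgui, K. and Robin, G. (2023). A statistical learning take on the concordance index for survival analysis. *AISTATS*. arXiv:2302.12059.
- Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49.
- Sah, A. and Sawhney, M. (2023). The intransitive dice kernel. arXiv:2302.11293.
- Sierra, B., McLean, C., Hall, P. and Vallejos, C. (2025). The C-index multiverse. arXiv:2508.14821.
- Sonabend, R., Bender, A. and Vollmer, S. (2022). Avoiding C-hacking when evaluating survival distribution predictions with discrimination measures. *Bioinformatics* 38.
- Spencer, J. (1971). Optimal ranking of tournaments. *Networks* 1.
- Steinhaus, H. and Trybuła, S. (1959). On a paradox in applied probabilities. *Bull. Acad. Polon. Sci.* 7.
- Usiskin, Z. (1964). Max-min probabilities in the voting paradox. *Ann. Math. Statist.* 35.

---

# Supplementary Materials

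**Outline.** Appendices A, B and C prove the results of Sections 3, 4 and 5. A prime on a function means that it is evaluated at $X'$.

## A PROOF OF RESULTS FROM SECTION 3

It suffices to prove both inequalities when $X$ takes finitely many values, each with positive probability. To see this, take increasing finite partitions that generate the Borel sets, and replace $X$ by its cell. This cannot increase $\tau^\star$, and by Jensen's inequality it cannot increase $\chi^2$. The new margin is the conditional expectation of $w$ given the two cells. By martingale convergence, its mean absolute value tends to $\bar\tau$.

### A.1 Proof of Proposition 3.1

Draw independent times $T_x\sim\mu(\cdot|x)$ and set $f(x)=-T_x$. The mean of $\operatorname{sgn}(f(x')-f(x))$ is $w(x,x')$, including when $x=x'$. Hence the mean of $\tau(f)$ is $\mathbb Ew^2\ge\bar\tau^2$. ∎

### A.2 Proof of Theorem 3.2

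Let $\|w\|_\square=\max\mathbb E[w\,g\,h']$, over functions $g,h$ with values in $\{-1,1\}$. We use Grothendieck's factorization theorem in the following form (see Pisier, 2012, Section 2).

> For a real kernel $w$ on a finite probability space, there are $p,q\ge0$ with $\mathbb Ep=\mathbb Eq=1$ such that $|\mathbb E[w\,g\,h']|\le K_G\|w\|_\square(\mathbb E\,pg^2)^{1/2}(\mathbb E\,qh^2)^{1/2}$ for all real $g,h$. The constant satisfies $K_G<2$.

**Step 1: from cuts to scores.** Given signs $g,h$, label a patient $0,1,2,3$ according as $(g,h)$ equals $(1,-1)$, $(1,1)$, $(-1,1)$, $(-1,-1)$. For $j=0,\dots,3$, let $f_j$ be the label plus $j$, reduced modulo $4$ to $\{0,1,2,3\}$. Then

$$\frac14\sum_j\operatorname{sgn}(f_j'-f_j)=\frac{gh'-hg'}4.$$

Indeed, both sides equal $\pm\frac12$ when the second label minus the first is $\pm1$ modulo $4$, and both vanish otherwise. By antisymmetry of $w$, the average of $\tau(f_j)$ is $\frac12\mathbb E[w\,g\,h']$. Therefore $\|w\|_\square\le2\tau^\star$.

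**Step 2: reweighting.** Put $\tilde p=(1+p)/2$, $\tilde q=(1+q)/2$ and

$$W(x,x')=\frac{w(x,x')}{\sqrt{\tilde p(x)\tilde q(x')}}.$$

View $W$ as an integral operator on $L^2$ of the law of $X$. Since $p\le2\tilde p$ and $q\le2\tilde q$, its operator norm is at most $2K_G\|w\|_\square\le s:=8\tau^\star$. Since $\mathbb E\tilde p=\mathbb E\tilde q=1$, Cauchy–Schwarz gives

$$\bar\tau^2\le\mathbb EW^2=\sum_js_j(W)^2,\tag{3}$$

where $s_j(W)$ are the singular values in decreasing order.

**Step 3: decay of the singular values.** Let $F$ be the marginal distribution function of $T$. Replacing $T$ by the uniform variable $F(T)$ preserves $w$ and $\chi^2$. Write its conditional density as $1+\psi_x$, where, in $L^2[0,1]$,

$$\psi_x(t)=\sqrt2\sum_{k\ge1}\big[a_k(x)\cos2\pi kt+b_k(x)\sin2\pi kt\big].$$

By Parseval's identity, $\chi^2=\sum_k\mathbb E[a_k^2+b_k^2]$. We have

$$w(x,x')=\iint\operatorname{sgn}(t-t')\,(1+\psi_x(t))(1+\psi_{x'}(t'))\,dt\,dt'.$$

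Also $\int\operatorname{sgn}(t-t')\psi_{x'}(t')\,dt'=2\int_0^t\psi_{x'}$, because $\psi_{x'}$ has integral zero. With $b_0(x)=\int(2t-1)\psi_x(t)\,dt$, this gives

$$w=b_0-b_0'+\sum_{k\ge1}\frac{b_ka_k'-a_kb_k'}{\pi k}.\tag{4}$$

Fix $K\ge1$. The term $b_0-b_0'$ and the terms with $1\le k<K$ have total rank at most $2K$. The remaining terms have nuclear norm at most

$$\sum_{k\ge K}\frac{2\|a_k\|_2\|b_k\|_2}{\pi k}\le\frac{\chi^2}{\pi K}.$$

Reweighting preserves the rank and at most doubles the nuclear norm, since $\tilde p,\tilde q\ge\frac12$. Weyl's inequality therefore gives $\sum_{j>2K}s_j(W)\le2\chi^2/(\pi K)$.

**Step 4: conclusion.** If $s=0$ or $\chi^2=0$, then $w=0$. Otherwise take $K=\lceil(\chi^2/(\pi s))^{1/2}\rceil$. By (3),

$$\bar\tau^2\le2Ks^2+\frac{2s\chi^2}{\pi K}\le2s^2+\frac4{\sqrt\pi}\,s^{3/2}(\chi^2)^{1/2}.$$

Taking square roots and substituting $s=8\tau^\star$ proves the inequality.

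If $\bar\tau\ge\delta$ and $\chi^2\le I$, one of its two terms is at least $\delta/2$. Hence $\tau^\star\ge\min\{\delta/24,\ 16^{-4/3}\delta^{4/3}I^{-1/3}\}$. The bound on $\Phi$ follows from $16^{4/3}<41$ and $\delta\le I$. ∎

## B PROOF OF RESULTS FROM SECTION 4

### B.1 Proof of Lemma 4.1

The function (2) is nonnegative, and each window of index $k$ has mass $\rho_k(x)/2$. For every $x$, the window containing $T$ is thus distributed symmetrically about $K$. Pairs of times in different windows consequently contribute zero to $w$ in total.

Now consider two times in the same window, and expand the product of their densities.

- The product of the constant terms integrates to zero against $\operatorname{sgn}(t-t')$.
- The terms linear in $z_k$ or $z_k'$ have opposite signs in the two windows of index $k$, so they cancel.
- The product of the oscillating terms contributes $\frac14\cdot\frac1{2\pi}\operatorname{Im}(z_k\overline{z_k'})$ in each window. This is the first summand of the series in (4), with $a_1+ib_1=z_k/\sqrt2$.

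Summing gives the formula for $w$.

If $\mathbb Ez_k=0$, the marginal density on both windows of index $k$ is $\mathbb E\rho_k/2$. The integral of $\mu(t|x)^2$ over their union is $\frac12(\rho_k^2+\frac12|z_k|^2)$. This gives the formula for $\chi^2$. ∎

### B.2 Proof of Lemma 4.2

Given $f$, let $R$ be the quantile rank of $f(X)$, with ties broken by an independent uniform variable. Then $R$ is uniform on $[0,1]$, and $\tau(f)=\mathbb E[w\operatorname{sgn}(R'-R)]$.

For an interval $J$, put $g_J(x)=\mathbb P\{R\in J\mid X=x\}$. Since $0\le g_J\le1$, we have $\mathbb Eg_J^p\le|J|$ for $p\ge1$. Almost surely, exactly one dyadic interval $J$ has one of $R,R'$ in its left half $J_-$ and the other in its right half $J_+$. By antisymmetry,

$$\tau(f)=2\sum_J\mathbb E[w\,g_{J_-}g_{J_+}'].$$

For $j\ge1$, there are $2^{j-1}$ intervals whose halves have length $2^{-j}$. Together they contribute at most $2^{j-2j/p}\|w\|_{(p)}$. Taking $p=2$ and $p=4/3$,

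$$\tau(f)\le\kappa\sum_{j\ge1}\min\{1,B2^{-j/2}\}\le\kappa\Big(2\log_2B+\frac1{1-2^{-1/2}}\Big).$$

The last fraction is less than $4$. ∎

### B.3 Proof of Theorem 4.3

The lower bound is Theorem 3.2. For the upper bound, apply Lemma 4.1 to the random phase model:

$$1+\chi^2=L\Big(1+\frac{\theta^2}2\Big),\qquad w=\frac{\theta^2S}{4\pi m^2},\qquad S=\sum_{j=1}^m1\{\ell_j=\ell_j'\}\operatorname{Im}(\zeta_j\overline{\zeta_j'}).$$

**The pairwise rule.** The summands of $S$ are independent and symmetric, with second moment $1/(2L)$ and fourth moment $3/(8L)$. Thus $\sigma^2:=\mathbb ES^2=m/(2L)\ge\frac12$, and $\mathbb ES^4\le3\sigma^4+\frac34\sigma^2\le\frac92\sigma^4$. Hölder's inequality gives $\mathbb E|S|\ge\sigma^3/(\mathbb ES^4)^{1/2}\ge\frac13\sqrt{m/L}$. With $K=mL$,

$$\bar\tau\ge\frac{\theta^2L}{12\pi K^{3/2}}.\tag{5}$$

**Scores.** Let $v\in\mathbb C^K$ have coordinates $\zeta_j1\{\ell_j=l\}$, so that $S=\operatorname{Im}\langle v,v'\rangle$. For a unit vector $e$, the variable $\langle v,e\rangle=\sum_j\zeta_j\overline{e_{j,\ell_j}}$ is a sum of independent, rotation-invariant terms. Hence

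$$\mathbb E|\langle v,e\rangle|^2=\frac1L,\qquad\mathbb E|\langle v,e\rangle|^4\le\frac2{L^2}+\frac1L\le\frac3L.$$

By Hölder's inequality, $\|\mathbb E[gv]\|$ is at most $L^{-1/2}\|g\|_2$, and also at most $(3/L)^{1/4}\|g\|_{4/3}$. Moreover, $\mathbb E[S\,g\,h']=\operatorname{Im}\langle\mathbb E[gv],\mathbb E[hv]\rangle$. Lemma 4.2 therefore applies with $\kappa=\theta^2/(4\pi m^2L)$ and $B=\sqrt{3L}$, and gives

$$\tau^\star\le(\log_2L+6)\,\frac{\theta^2L}{4\pi K^2}.\tag{6}$$

**Parameters.** If $I<\frac12$, take $L=1$ and $\theta^2=2I$. Otherwise take $\theta=1$ and $L=\lfloor2(I+1)/3\rfloor$. In both cases $\chi^2\le I$ and $I/3\le\theta^2L\le2I$.

Let $K_0=(I/(36\pi\delta))^{2/3}$. The assumption on $\delta$ gives $K_0\ge\max\{1,4I^2\}\ge L^2$. So $m=\lfloor K_0/L\rfloor$ satisfies $m\ge L$ and $K_0/2\le K\le K_0$. Now (5) gives $\bar\tau\ge\delta$, and (6) gives

$$\tau^\star\le(\log_2L+6)\,\frac{2I}{\pi K_0^2}\le c\log(2+I)\,\delta^{4/3}I^{-1/3}.\qquad∎$$

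### B.4 Proof of Corollary 4.4

The assumption implies $\mu(t|x)\le\Gamma\mu(t)$, so $\chi^2\le\Gamma-1$. Theorem 3.2 then gives the lower bound.

For the upper bound, use the model of B.3 with $I=\theta^2/2$ and $\theta=(\Gamma-1)/(\Gamma+1)$. Here $L=1$, and all conditional densities lie between $(1-\theta)/(2m)$ and $(1+\theta)/(2m)$ on $[0,2m)$. Their ratios are at most $\Gamma$. ∎

### B.5 Proof of Theorem 4.5

We use three standard facts about $\mathbb F_2$:

- A proportion $\prod_{j=1}^n(1-2^{-j})>\frac14$ of the matrices in $G$ is invertible.
- The number of subspaces satisfies $2^{j(n-j)}\le\binom nj_2\le4\cdot2^{j(n-j)}$.
- The $q$-binomial theorem gives

$$\sum_{j=0}^k(-1)^j2^{\binom j2}\binom kj_{\!2}=\prod_{j=0}^{k-1}(1-2^j)=1\{k=0\}.\tag{7}$$

By Lemma 4.1, the subspace model has margin

$$w=\frac{\operatorname{Im}(\zeta\overline{\zeta'})\,u(Y-Y')}{4\pi\lambda^2},\qquad u=\sum_{\dim V\ge r}c_V1_{G_V}.$$

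Set $\kappa=(8\pi\lambda^22^{n^2})^{-1}$.

**Step 1: the matrix $(u(y-y'))_{y,y'\in G}$ is an orthogonal projection.** Its eigenvectors are the characters $y\mapsto(-1)^{\operatorname{tr}(\xi^\top y)}$, for $\xi\in G$. The sum of this character over $G_V$ is $|G_V|$ if $V\subseteq\ker\xi^\top$, and zero otherwise.

Let $k=\dim\ker\xi^\top$. The eigenvalue is zero if $k<r$. For $k\ge r$, the identity $\binom kj_2\binom jr_2=\binom kr_2\binom{k-r}{j-r}_2$ and (7) show that it equals

$$\sum_{j=r}^k\binom kj_{\!2}\binom jr_{\!2}(-1)^{j-r}2^{\binom{j-r}2}=1\{k=r\}.$$

This proves the claim. In particular, $|u|\le1$.

**Step 2: scores.** Under the uniform laws, the kernel $u(y-y')$ has operator norm $2^{-n^2}$, and the kernel $\operatorname{Im}(\zeta\overline{\zeta'})$ has operator norm $\frac12$. The margin is a multiple of their tensor product, so $\|w\|_{(2)}\le\kappa$. Also $\|w\|_{(4/3)}\le\sup|w|\le2^{n^2+1}\kappa$. Lemma 4.2 gives

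$$\tau^\star\le(2n^2+6)\,\kappa.\tag{8}$$

**Step 3: the pairwise rule.** Uniformly in $r\le j=\dim V\le n$,

$$|c_V|=2^{(j^2-r^2)/2-jn+O(n)}.\tag{9}$$

An invertible matrix lies in $G_V$ only for $V=\mathbb F_2^n$. Hence $\mathbb E|u(Y-Y')|\ge\frac14|c_{\mathbb F_2^n}|$. Since $\mathbb E|\operatorname{Im}(\zeta\overline{\zeta'})|=2/\pi$,

$$\bar\tau\ge\kappa\,2^{(n^2-r^2)/2-O(n)}.\tag{10}$$

**Step 4: normalization and dependence.** By (9), the subspaces of dimension $j$ contribute $2^{jn/2-3j^2/4-r^2/4+O(n)}$ to $\lambda$. Therefore

$$\log_2\frac1\kappa=n^2-\frac{r^2}2+\max_{r\le j\le n}\Big(jn-\frac32j^2\Big)+O(n).\tag{11}$$

The expression in parentheses peaks at $j=n/3$, with value $n^2/6$.

Each $G_V$ has at most $2^{n^2-rn}$ cosets, so Lemma 4.1 gives

$$1+\chi^2=\frac32\sum_V\frac{\sqrt{|c_V|}}\lambda\,[G:G_V]\le\frac32\,2^{n^2-rn}.\tag{12}$$

**Proof of (2).** The lower bound is Proposition 3.1. For the upper bound take $r=0$. Then (8), (10) and (11) give

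$$\bar\tau\ge2^{-2n^2/3-O(n)},\qquad\tau^\star\le2^{-7n^2/6+O(n)}.$$

For a sufficiently large constant $c'$, let $n$ be the largest integer with $\frac23n^2+c'n\le\log_2(1/\delta)$. Then $\bar\tau\ge\delta$ and $\log_2(1/\delta)=\frac23n^2+O(n)$. Since $\frac76=\frac74\cdot\frac23$, we obtain $\tau^\star\le\delta^{7/4}2^{O(n)}$, with $n=O(\sqrt{\log(1/\delta)})$.

**Proof of (1).** The lower bound is Theorem 3.2. For $-1<\beta<\frac12$, the upper bound is Theorem 4.3. For $\beta=\frac12$, apply that theorem with $I=(1000\,\delta)^{-1/2}$ and use that $\Phi$ is nonincreasing in $I$.

For $\frac12<\beta\le1$, define $s\in[\frac13,1)$ by $\beta=2/(1+3s)$, and take $r=\lceil sn\rceil$. The maximum in (11) is then at $j=r$, so

$$\log_2(1/\kappa)=(1-s)(1+2s)\,n^2+O(n).$$

Put $a=(1-s)(1+3s)/2>0$. Direct calculation gives

$$(1-s)(1+2s)-\frac{1-s^2}2=a,\qquad1-s=\beta a,\qquad(1-s)(1+2s)=\frac{4+\beta}3\,a.$$

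Consequently, (10), (12) and (8) become

$$\bar\tau\ge2^{-an^2-O(n)},\qquad\chi^2\le2^{\beta an^2+1},\qquad\tau^\star\le2^{-(4+\beta)an^2/3+O(n)}.$$

Let $n$ be the largest integer with $an^2+c'n\le\log_2(1/\delta)$, for a sufficiently large $c'$. Then $\bar\tau\ge\delta$, $\chi^2\le\delta^{-\beta}$ and $\tau^\star\le\delta^{(4+\beta)/3-o(1)}$. ∎

## C PROOF OF RESULTS FROM SECTION 5

### C.1 Proof of Proposition 5.1

Let $Z_1,\dots,Z_k$ be bounded and i.i.d., let $\tilde Z_j$ be independent copies, and put $A=\mathbb E|\sum_jZ_j|$. Symmetrization, Khintchine's inequality with constant $1/\sqrt3$, and Cauchy–Schwarz give

$$2A\ge\mathbb E\Big|\sum_j(Z_j-\tilde Z_j)\Big|\ge\sqrt{k/3}\;\mathbb E|Z_1-\tilde Z_1|\ge\sqrt{k/3}\,\big(\mathbb E|Z_1|-|\mathbb EZ_1|\big).$$

Also $A\ge k|\mathbb EZ_1|$. Together these give $\sqrt k\,\mathbb E|Z_1|\le(2\sqrt3+1)A\le\frac92A$.

Now insert the patients one at a time, placing each at the better end of the current ranking. Patient $k+1$ adds $2\,|\sum_{j\le k}w(X_{k+1},X_j)|$ to the sum defining $\tau_N$. Applying the preceding bound conditionally on $X_{k+1}$,

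$$\tau_N\ge\frac{4\bar\tau}{9N(N-1)}\sum_{k=1}^{N-1}\sqrt k\ge\frac{8\sqrt{N-1}}{27N}\,\bar\tau\ge\frac{\bar\tau}{5\sqrt N}.\qquad∎$$
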